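# Optimal Revenue from a Few Samples via Polygonal Revenue Curves

Claude

*Autonomous unpublished manuscript*

A seller has one item, $n$ bidders whose values are independent draws from an unknown regular distribution, and $k$ samples from that distribution. The best fraction of the optimal revenue that she can guarantee is unknown even for one bidder and two samples. Daskalakis and Zampetakis [6] bounded the guarantee of one two-sample mechanism by a factor-revealing semidefinite program, and asked whether their method can be made tight.

We give a factor-revealing *linear* program that, for every $n$ and $k$, computes the optimal guarantee and a mechanism attaining it to any accuracy. It rests on a structure theorem: for every truthful mechanism, revenue curves with $m$ linear pieces are worst case up to an error $O(1/m)$. The error is $\tilde O(1/m^3)$ if the mechanism rounds its inputs to a grid. As a result, the guarantee of a rounded two-sample rule can be computed within $\varepsilon$ in time $\exp(\tilde O(\varepsilon^{-1/3}))$, and we show that the exponent $1/3$ is optimal under the Exponential Time Hypothesis. Unconditionally, the relaxation of [6] has a gap that survives every refinement of its grid, and no semidefinite program of any size describes the convex set that it relaxes.

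**Additional Key Words and Phrases:** revenue maximization, few samples, prior-independent auctions, factor-revealing programs

## 1 INTRODUCTION

A seller who knows the distribution $F$ of her buyer's value should post a price maximizing $p\cdot\Pr[v\ge p]$ [16]. Suppose that she knows only that $F$ is regular, and holds $k$ samples from it. With $\tilde\Theta(\varepsilon^{-3})$ samples she loses only an $\varepsilon$ fraction of the optimal revenue [12]. With two, three or ten samples, asymptotic bounds say little. What should she do then, and how much can she guarantee?

For $k=1$, posting the sample earns half of the optimum [7]. No deterministic rule does better [12], but randomized rules do [9]. For $k=2$, Babaioff et al. [3] proved that Empirical Revenue Maximization (ERM) guarantees $0.509$. They also identified the main obstacle: triangular revenue curves stop being the worst case, and it was not clear what replaces them. Daskalakis and Zampetakis [6] went around this obstacle by relaxing the product measure $F\otimes F\otimes F$ to a tensor with semidefinite constraints, and obtained $0.558$ for a rounded version of ERM. They asked whether this relaxation is tight or has a gap, and whether the approach can handle more samples and other auction problems.

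Later progress has relied on the form of particular mechanisms. Allouah, Bahamou and Besbes [1] nearly determined the optimal ratio for one sample, and gave guarantees for more samples using policies based on order statistics. For two bidders and no samples, Hartline, Johnsen and Li [10], following [2], found the optimal scale-invariant auction by reducing to triangles and quadrilaterals. Tang, Tao and Wang [20] reduce to two-parameter families when the price is a monotone function of $F$ itself. Kleer et al. [14] obtain exact results against a different benchmark, the mean. To our knowledge, no earlier method is known to converge to the optimal ratio for two or more samples, or for three or more bidders.

We give such a method. Let $N=n+k$. Let $\alpha(A)$ be the worst-case ratio of a truthful mechanism $A$, and let $\alpha_m(A)$ be its worst-case ratio over *polygons*, that is, revenue curves with at most $m$ corners. Theorem 3.4 states that

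$$\alpha_m(A)-\alpha(A)=\begin{cases}O(N^3/m)&\text{for every }A,\\[2pt] O\!\left(N^3\log^2\!\big(\tfrac{2m}{\rho-1}\big)/m^3\right)&\text{if }A\text{ rounds its inputs to powers of }\rho.\end{cases}$$

The mechanism may be randomized and may depend on the samples in any measurable way. From this we derive our main result, Theorem 5.1. In time $\exp(\mathrm{poly}(N/\varepsilon))$, one linear program yields a number $\beta$, a mechanism $\hat A$ and a prior over regular distributions, which together certify

$$\beta-\varepsilon\ \le\ \alpha(\hat A)\ \le\ \sup_A\alpha(A)\ \le\ \beta+\varepsilon .$$

For fixed $N$ and a polynomially fine grid, rounded mechanisms can be evaluated, and the best one matched, in time $\exp(\tilde O(\varepsilon^{-1/3}))$.

Theorem 6.1 gives lower bounds that hold already for one bidder and two samples. The rate $m^{-3}$ is tight up to logarithms. Under the Exponential Time Hypothesis (ETH), no method for evaluating a given rule improves on the exponent $1/3$. The relaxation of [6] has a gap on a fixed pricing rule, however fine its grid. Finally, no semidefinite program exactly describes the mixtures of regular product measures.

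The main idea is to round $F$ to a *random* polygon whose expectation is exactly $F$, independently on disjoint intervals of values. All first-order errors then cancel, and a mechanism can notice the rounding only when two of its inputs fall in the same interval. The existence of such a rounding is not obvious, because regularity is not a convex constraint. We use instead that regularity survives certain *subtractions*. Chen et al. [5] used a related "reverse convexity" for discrete moment problems with log-concavity and failure rate constraints. Section 3 proves the structure theorem, Section 4 shows that finite precision suffices, Section 5 gives the linear program, and Section 6 proves the lower bounds.

## 2 PRELIMINARIES

**Notation.** For a signed measure $H$ on $(0,\infty)$, we write $\|H\|$ for the total mass of $|H|$ and set $M(H)=\sup_p p\,|H([p,\infty))|$. For a distribution, $M$ is the monopoly revenue. Outside Section 6, $O(\cdot)$ hides absolute constants.

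### 2.1 Single Item Auctions with Samples

There are $n\ge1$ bidders and $k\ge0$ samples, with $N=n+k\ge2$. The input $\boldsymbol v=(v_1,\dots,v_N)$ consists of independent draws from $F$, and its first $n$ coordinates are the bidders' values.

**Regular Distributions and Polygons.** Let $S(v)=F([v,\infty))$, $v(q)=\sup\{v:S(v)\ge q\}$ and $R(q)=q\,v(q)$. The distribution is *regular* if its revenue curve $R$ is concave on $(0,1]$. In that case $R(q)\ge\min(q,1-q)M(F)$.

Concavity of $R$ is equivalent to concavity of $y\mapsto yR(1/y)=v(1/y)$. Hence $F$ is regular if and only if

$$g=1/S\quad\text{is convex on }\{S>0\}.$$

A regular distribution can have an atom only at the top of its support. A *polygon of order $m$* is a distribution with a finite top value $b$ such that $g(v)=1+\sum_{j=1}^m c_j(v-z_j)_+$ on $[0,b]$, with $c_j,z_j\ge0$. Its revenue curve has at most $m+1$ linear pieces.

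**Mechanisms.** A mechanism $A$ is given by measurable allocation probabilities $x_1(\boldsymbol v),\dots,x_n(\boldsymbol v)\ge 0$ with sum at most one, where $x_i$ is nondecreasing in $v_i$. The payments are

$$p_i(\boldsymbol v)=v_ix_i(\boldsymbol v)-\int_0^{v_i}x_i(t,\boldsymbol v_{-i})\,dt=\int_0^{x_i(\boldsymbol v)}\inf\{t:x_i(t,\boldsymbol v_{-i})\ge u\}\,du. \tag{2.1}$$

By [16], this covers all randomized, dominant-strategy truthful, individually rational mechanisms with nonnegative payments. We write $\mathrm{Rev}(A,F)=\mathbb E\sum_ip_i(\boldsymbol v)$.

By (2.1), bidder $i$ faces a random posted price determined by $\boldsymbol v_{-i}$. Integrating over $v_i$ first gives

$$\Big|\int p_i\,d(H_1\otimes\dots\otimes H_N)\Big|\le M(H_i)\prod_{j\ne i}\|H_j\|. \tag{2.2}$$

The total payment never exceeds the largest value. So for $F,G$ supported in $(0,b]$,

$$|\mathrm{Rev}(A,F)-\mathrm{Rev}(A,G)|\le Nb\,\|F-G\|. \tag{2.3}$$

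**Optimal Revenue.** For regular $F$, second-price auctions with a reserve are optimal [16]. This gives

$$\mathrm{OPT}(F)=\sup_A\mathrm{Rev}(A,F)=n\,\mathbb E\Big[\sup_{q\le q_{\min}}R(q)\Big], \tag{2.4}$$

where $q_{\min}$ is the minimum of $n-1$ independent uniform quantiles, and $q_{\min}=1$ if $n=1$. We have $\mathrm{OPT}(F)\ge M(F)$. By (2.4), if $v_G(q)\ge c\,v_F(q)$ for all $q$, then $\mathrm{OPT}(G)\ge c\,\mathrm{OPT}(F)$.

**Rounded Mechanisms.** For $\rho\in(1,2]$, the *grid* is $\{\rho^j:j\in\mathbb Z\}$ and its *cells* are the intervals $[\rho^j,\rho^{j+1})$. A mechanism is *$\rho$-rounded* if its allocations depend only on the cells of its inputs. The same is then true of its payments, so (2.3) holds with the $\ell_1$ distance between the vectors of cell masses.

A rounded mechanism is *periodic* if its allocations are unchanged when all inputs are multiplied by some fixed grid point in $(1,2]$. The rounded ERM of [6] is an example.

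**Approximation Ratio.** Let $r(A,F)=\mathrm{Rev}(A,F)/\mathrm{OPT}(F)$ and

$$\alpha(A)=\inf_{F\text{ regular}}r(A,F),\qquad \alpha_m(A)=\inf_{P\text{ polygon of order }m}r(A,P),\qquad \alpha^\star_{n,k}=\sup_A\alpha(A).$$

## 3 REDUCTION TO POLYGONAL REVENUE CURVES

We first cut the tails of the distribution. We then construct the random polygon and bound its effect on the product measure. Finally we pass to a finite family of polygons.

### 3.1 Cutting the Tails

Let $0<\eta\le1/4$. A regular distribution is *$\eta$-trimmed* if, for some $b$, it is supported in $[\eta^2b,b]$ and has mass at least $\eta$ at $b$.

**Lemma 3.1.** *For every regular $F$ there is an $\eta$-trimmed $G$ such that $r(A,F)\ge r(A,G)-4N^2\eta$ for all $A$.*

*Proof.* We may assume $4N^2\eta<1$. Let $M=M(F)$ and $b=v(\eta)\le M/\eta$. Let $G$ be the law of $v(\max(q,\eta))$ for $q$ uniform on $(0,1-\eta]$. On $[0,b]$ we have $g_G=\max(1,(1-\eta)g_F)$, so $G$ is regular. Its smallest value is $v(1-\eta)\ge\eta M\geq\eta^2b$, so it is $\eta$-trimmed.

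For $q\ge\eta$ we have $R_G(q)\ge R_F(q)$. For $q<\eta$, concavity gives $R_F(\eta)\ge(1-\eta)R_F(q)$. Since $\Pr[q_{\min}<\eta]\le(n-1)\eta$, equation (2.4) gives $\mathrm{OPT}(G)\ge\mathrm{OPT}(F)-n^2\eta M$.

Let $\bar F$ be the law of $\min(v,b)$ for $v\sim F$. Then $\|F-\bar F\|\le2\eta$, and $\bar F\ge(1-\eta)G$ as measures. Replacing $F$ by $\bar F$ in coordinate $i$ cannot increase $\mathbb Ep_i$. By (2.2), each of the other $N-1$ replacements changes it by at most $2\eta M$. Hence

$$\mathrm{Rev}(A,F)\ge\mathrm{Rev}(A,\bar F)-2N^2\eta M\ge(1-N\eta)\mathrm{Rev}(A,G)-2N^2\eta M.$$

Dividing by $\mathrm{OPT}(F)\ge M$ proves the lemma. □

For rounded mechanisms we need one more operation. Let $G$ be regular, with support bounded away from zero and an atom at the top. Its *interpolation* $G^\circ$ is obtained by interpolating $g$ linearly between grid points, up to the last grid point $b$ with $S(b)>0$, which becomes the top value.

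The distribution $G^\circ$ is regular and has the same cell masses as $G$. So $v_G(q)$ and $v_{G^\circ}(q)$ always lie in the same cell, and every $\rho$-rounded $A$ satisfies

$$r(A,G)\ge r(A,G^\circ)-(\rho-1). \tag{3.1}$$

If the top atom of $G$ has mass at least $\eta$, then so does that of $G^\circ$, and all slopes of the interpolated function are at most $2/(\eta(\rho-1)b)$. If $G$ is $\eta$-trimmed, then $G^\circ$ is supported in $[\eta^2b/2,b]$.

### 3.2 Unbiased Rounding on One Interval

**Lemma 3.2.** *Let $g$ be positive, convex and nondecreasing on $[y,z]$, with finite end slopes $s_0=g'(y+)$ and $s_1=g'(z-)$. Let $\mathcal H$ be the set of convex functions on $[y,z]$ that agree with $g$ at both ends and have all slopes in $[s_0,s_1]$. There is a random $h\in\mathcal H$, piecewise linear with at most two interior kinks, such that*

$$\mathbb E\,[1/h(v)]=1/g(v)\qquad\text{for all }v\in[y,z].$$

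*Proof.* The formula

$$h(v)=g(y)+s_0(v-y)+\int(v-u)_+\,d\mu(u)$$

identifies $\mathcal H$ with the nonnegative measures $\mu$ on $[y,z]$ that have mass $s_1-s_0$ and a prescribed first moment. Here $h'(y+)=s_0+\mu(\{y\})$ and $h'(z-)=s_1-\mu(\{z\})$.

The set $\mathcal K=\{1/h:h\in\mathcal H\}$ is compact in $C[y,z]$ by the Arzelà–Ascoli theorem. Let $\mathcal P\subseteq\mathcal K$ correspond to the measures supported on at most two points. It is compact too, being a continuous image of a closed bounded set of locations and masses.

We claim that every $1/h\in\mathcal K\setminus\mathcal P$ is a proper convex combination of two distinct members of $\mathcal K$. Its measure $\mu$ charges three disjoint sets. So there is a function $\psi$ with $|\psi|\le1$, not $\mu$-almost everywhere zero, such that $\int\psi\,d\mu=\int u\psi\,d\mu=0$. The measures $\mu_\pm=(1\pm\psi)\mu$ define $h_\pm\in\mathcal H$ with $h=(h_++h_-)/2$ and $h_+\ne h$. Put $\delta=g(y)^2/(2g(z)^2)\le1/2$ and define $\tilde h$ by

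$$\frac1h=\frac{\delta}{h_+}+\frac{1-\delta}{\tilde h}. \tag{3.2}$$

It remains to show that $\tilde h\in\mathcal H$. We have $\tilde h=(1-\delta)\Phi(h,h_+)$, where

$$\Phi(a,c)=a+\frac{\delta a^2}{c-\delta a},\qquad \Phi_a=\frac{c^2}{(c-\delta a)^2},\qquad \Phi_c=\frac{-\delta a^2}{(c-\delta a)^2}.$$

On the square $[g(y),g(z)]^2$ the denominator is positive. There $\Phi$ is jointly convex, since a square divided by a positive linear function is convex. Also $\Phi_a\ge0$ and $\frac12\Phi_a+\Phi_c\ge0$, by the choice of $\delta$. Hence $(c,c')\mapsto\Phi(\frac{c+c'}2,c)$ is convex and nondecreasing in both arguments. Composing it with the convex functions $h_+,h_-$ shows that $\tilde h$ is convex.

By (3.2), $\tilde h$ agrees with $g$ at both ends. Differentiating (3.2) at $y$ gives

$$\tilde h'(y+)=s_0+\frac{(\mu-\delta\mu_+)(\{y\})}{1-\delta}\ge s_0,$$

because $\mu_+\le2\mu$. In the same way $\tilde h'(z-)\le s_1$. This proves the claim.

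The closed convex hull of $\mathcal K$ is compact, and by Milman's theorem its extreme points lie in $\mathcal K$. By the claim they lie in $\mathcal P$. By the Krein–Milman theorem, $1/g$ is in the closed convex hull of the compact set $\mathcal P$. It is therefore the barycenter of a probability measure on $\mathcal P$. (See [19, Section 1] for these facts.) □

### 3.3 Rounding the Product Measure

Let $G$ be regular with support $[a,b]$ and an atom at $b$, and let the slopes of $g$ be bounded. Choose $a=z_0<\dots<z_J=b$ with $g(z_j)\le e\,g(z_{j-1})$, and apply Lemma 3.2 independently on each interval.

The slope restrictions ensure that the pieces join into a convex function. We obtain a random polygon $P$ of order $3J$, supported in $[a,b]$, with the same atom as $G$. As measures,

$$P=G+H_1+\dots+H_J,$$

where the $H_j$ are independent, $\mathbb EH_j=0$, and $H_j$ is supported in $[z_{j-1},z_j]$ with total signed mass zero.

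**Lemma 3.3.** *Let $\Delta=\sum_j\mathbb E\|H_j\|^2/S(z_j)$. Every mechanism $A$ satisfies $r(A,G)\ge\inf_Pr(A,P)-e\,nN^2\Delta$, where the infimum is over the realizations of $P$.*

*Proof.* We replace one interval at a time, as in Lindeberg's argument. Fix $j$, and write $M=M(G)$, $H=H_j$, $U=G+H_1+\dots+H_{j-1}$ and $V=U+H$.

Both $U$ and $V$ are probability measures with survival functions at most $eS$, so $M(U),M(V)\le eM$. Also $M(H)\le z_j\|H\|\le M\|H\|/S(z_j)$. Telescoping twice gives

$$V^{\otimes N}-U^{\otimes N}=\sum_sU^{\otimes(s-1)}\otimes H\otimes U^{\otimes(N-s)}+\sum_{l<s}V^{\otimes(l-1)}\otimes H\otimes U^{\otimes(s-l-1)}\otimes H\otimes U^{\otimes(N-s)}.$$

The first sum has mean zero given $U$. By (2.2), each term of the second sum contributes at most $eM\|H\|^2/S(z_j)$ in absolute value to each bidder's payment. Summing over terms, bidders and $j$, every mechanism $A^*$ satisfies

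$$|\mathbb E\,\mathrm{Rev}(A^*,P)-\mathrm{Rev}(A^*,G)|\le\tfrac e2\,nN^2\Delta M.$$

Let $c=\inf_Pr(A,P)\le1$. Then $\mathrm{Rev}(A,P)\ge c\,\mathrm{Rev}(A^*,P)$ for all $A^*$ and $P$. Taking expectations and applying the last display to both $A$ and $A^*$ gives

$$\mathrm{Rev}(A,G)\ge c\,\mathrm{Rev}(A^*,G)-e\,nN^2\Delta M.$$

Take the supremum over $A^*$ and divide by $\mathrm{OPT}(G)\ge M$. □

### 3.4 Choosing the Intervals

Fix an integer $t\ge5$, let $\eta=t^{-3}$, and obtain $G$ from $F$ by Lemma 3.1. A point mass is already a polygon and needs no rounding.

**Arbitrary Mechanisms.** We may assume that $g$ has bounded slopes. Indeed, replacing $g$ by a chord on a short interval ending at $b$ changes $G$ by arbitrarily little in norm. By (2.3) the same holds for all revenues, and hence for $\mathrm{OPT}$.

Let $\lambda=\ln(1/\eta)\le t$. Cut $[a,b]$ wherever $\sqrt S$ is a multiple of $1/t$, and wherever $\ln g$ is a multiple of $\lambda/t$. This gives $J\le2t+1$ intervals, and on each of them $g$ grows by a factor of at most $e^{\lambda/t}\le e$. The mass $w_j=S(z_{j-1})-S(z_j)$ satisfies

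$$w_j\le\frac{\sqrt{S(z_{j-1})}+\sqrt{S(z_j)}}t\le\frac{3\sqrt{S(z_j)}}t. \tag{3.3}$$

Since $\|H_j\|\le2w_j$, we get $\Delta\le36J/t^2=O(1/t)$.

**Rounded Mechanisms.** A $\rho$-rounded mechanism is also $\sqrt\rho$-rounded. We therefore *refine* the grid, taking square roots until $\rho-1\le\eta$. If any refinement is needed, it stops with $\rho-1\ge\eta/3$. Replace $G$ by $G^\circ$, and now let

$$\lambda=\ln\frac2{\eta^2(\rho-1)}.$$

If $\lambda>t$, the previous partition already gives $\Delta=O(1/t)=O(\lambda^2/t^3)$.

Otherwise, make the same two families of cuts with the new $\lambda$. Also cut where the slope of $g$ passes each of the levels $(\eta/b)e^{i\lambda/t}$, for $0\le i\le t$. The last level bounds all slopes. There are $J\le4t$ intervals, and (3.3) still holds.

The intervals with slopes at most $\eta/b$ form an initial segment on which $g\le1+\eta$. They have total mass at most $\eta$ and contribute at most $8\eta^2$ to $\Delta$. On every other interval, both the values and the slopes of $g$ and $h$ are within a factor $e^{\lambda/t}$ of each other. The densities $g'/g^2$ and $h'/h^2$ are then within a factor $e^{3\lambda/t}$, so $\|H_j\|\le20(\lambda/t)w_j$. By (3.3), again $\Delta=O(\lambda^2/t^3)$.

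Combining this with Lemma 3.1, (3.1) and Lemma 3.3, for every regular $F$ there is a grid point $b$ such that all $\rho$-rounded $A$ satisfy

$$r(A,F)\ge\inf_Pr(A,P)-O(nN^2\lambda^2/t^3). \tag{3.4}$$

Here $P$ ranges over the polygons of order $12t$ that are supported in $[\eta^2b/2,b]$ and have mass at least $\eta$ at $b$.

Taking $t=\lfloor m/12\rfloor$ in both cases proves the structure theorem. For $m<60$ it holds trivially with a large enough constant.

**Theorem 3.4.** *There is an absolute constant $C$ such that every mechanism $A$ and every $m\ge1$ satisfy*

$$0\le\alpha_m(A)-\alpha(A)\le\frac{C\,nN^2}{m}.$$

*If $A$ is $\rho$-rounded, then also*

$$\alpha_m(A)-\alpha(A)\le\frac{C\,nN^2}{m^3}\,\ln^2\frac{2m}{\rho-1}.$$

### 3.5 Reducing to a Finite Family

Given $\varepsilon\in(0,1/2)$ and $\rho$, set

$$L=\ln\frac{2N}{\varepsilon(\rho-1)},\qquad t=\big\lceil C'N(L^2/\varepsilon)^{1/3}\big\rceil,\qquad\eta=t^{-3},$$

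and refine the grid as above. Since $\lambda=O(L+\ln C')$, a large enough constant $C'$ makes the error in (3.4) at most $\varepsilon/2$ and gives $\eta\le\varepsilon/4$.

For a grid point $b$, let $W=e^{O(L)}$ be the number of grid points in $[\eta^2b/4,b]$, and let $\xi=\eta^2/(48NtW)$. Let $\mathcal N_b$ consist of the polygons with top value $b$ and

$$g(v)=1+\sum_{j=1}^{24t}c_j\,\frac{(v-z_j)_+}{b},$$

where each $z_j$ is one of these $W$ grid points and each $c_j$ is a multiple of $\xi$ in $[0,2/(\eta(\rho-1))]$. Then $|\mathcal N_b|=e^{O(tL)}$, and the families $\mathcal N_b$ are rescalings of one another.

**Lemma 3.5.** *Every mechanism $A$ that is rounded to the refined grid satisfies*

$$\alpha(A)\ge\inf_b\min_{P\in\mathcal N_b}r(A,P)-\varepsilon.$$

*Proof.* Take $P$ as in (3.4). Passing to $P^\circ$ costs at most $\eta$ by (3.1), and replaces each kink by at most two kinks on the grid. Thus $P^\circ$ has the required form, except that its coefficients need not be multiples of $\xi$.

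Round the coefficients down. This raises $S$ by at most $24t\xi$ at every point, so it does not lower $\mathrm{OPT}$. It moves the cell masses by at most $48t\xi W$ in $\ell_1$, so by (2.3) the revenue changes by at most $\eta^2b\le\eta\,\mathrm{OPT}(P^\circ)$. The total loss is at most $\varepsilon/2+2\eta\le\varepsilon$. □

## 4 REMOVING THE ROUNDING ASSUMPTION

An unrestricted mechanism can read every digit of its inputs. For example, it can tell an atom from a very narrow cluster of values. We show that this ability is worth little.

**Lemma 4.1.** *For every $\varepsilon\in(0,1/2)$ there is a $\rho$ with $\ln\frac1{\rho-1}=O(N^4\varepsilon^{-2}\ln\frac N\varepsilon)$ for which the following holds. To each mechanism $A$ we can associate a $\rho$-rounded mechanism $A'$, and to each regular $F$ a random regular $F'$ that does not depend on $A$, such that*

$$r(A',F)\ge\mathbb E\,r(A,F')-\varepsilon.$$

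*Proof.* Let $\eta=\varepsilon/(8N^2)$, let $J=\lceil C''N^4/\varepsilon^2\rceil$ for a large constant $C''$, and put $\theta=1/J$ and $\rho=\exp(\theta^{2J+1})$. In this proof, lengths, densities and uniform distributions refer to the coordinate $\ln v$.

*The mechanism.* Choose $j\in\{1,\dots,J\}$ uniformly and let $d=\theta^{2j}$. Partition the axis into *bins* of length $d$ whose endpoints are grid points, with a uniformly random offset. For each bin, independently choose a uniform point of the bin just below it, and let $\pi$ map the whole bin to that point. The map $\pi$ is nondecreasing and satisfies $e^{-2d}v\le\pi(v)\le v$.

Let $A'$ use the allocation $x(\pi(v_1),\dots,\pi(v_N))$, averaged over $\pi$. It is $\rho$-rounded. Composing with $\pi$ only raises the thresholds in (2.1). So for each $\pi$, the payments at $\boldsymbol v$ are at least those of $A$ at $\pi(\boldsymbol v)$.

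*The distribution.* Let $G$ be the $\eta$-trimmed distribution of Lemma 3.1, with top value $b$. Let $z=\pi(b)$, and let $F'$ be the law of $\min(v,z)$ for $v\sim G$. It is regular, and $\mathrm{OPT}(F')\ge e^{-2d}\mathrm{OPT}(G)$.

Below $b$, the density of $G$ is $f=s/g^2$, where $s(v)=vg'(v+)$ is nondecreasing. Call a point $v<b$ *flat* if $s(v)\le\theta/d$, and *steep* if $s(v)>1/(\theta d)$. Let $\tau$ be the mass of the points below $b$ that are neither. The corresponding ranges of $s$ are disjoint for different $j$, so $\mathbb E\tau\le\theta$.

Since $g\le1/\eta$, the steep points form an interval that ends at $b$ and has length at most $\theta d/\eta$. With probability at least $1-2\theta/\eta$, it lies inside the bin $I^*$ that contains $b$. Condition on such a partition and on $z$.

*The comparison.* Let $\Pi$ be the linear operator that moves the mass of each bin to the uniform distribution on the bin below. Let $\tilde G$ consist of $\Pi(f\mathbb 1_{\text{below }I^*})$ and an atom of mass $G(I^*)$ at $z$.

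For $\boldsymbol v\sim G^{\otimes N}$, we can couple $\pi(\boldsymbol v)$ with a draw from $\tilde G^{\otimes N}$ so that they agree unless two coordinates of $\boldsymbol v$ share a bin below $I^*$. Each such bin has mass at most $\theta+\tau$, so the coupling fails with probability at most $N^2(\theta+\tau)$.

Next we compare $\tilde G$ with $F'$. The function $f_0=f\mathbb 1_{\text{flat}}$ has variation at most $3\theta/d$, because $s$ and $g$ are monotone. Summing its oscillation over pairs of adjacent bins gives $\|\Pi f_0-f_0\|\le6\theta$. Moreover,

$$\|f\mathbb 1_{\text{below }I^*}-f_0\|\le\tau+\theta,\qquad\|f\mathbb 1_{\text{below }z}-f_0\|\le\tau+2\theta.$$

Since $\Pi$ is a contraction, the atomless parts of $\tilde G$ and $F'$ differ by at most $9\theta+2\tau$. Both distributions put their remaining mass at $z$, so $\|\tilde G-F'\|\le18\theta+4\tau$.

The conditional revenue of $A'$ on $G$ is therefore at least $\mathrm{Rev}(A,F')-O(N^2(\theta+\tau)b)$. Dividing by $\mathrm{OPT}(G)\ge\eta b$ and averaging gives

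$$r(A',G)\ge\mathbb E\,r(A,F')-O(N^2\theta/\eta).$$

The error is at most $\varepsilon/2$ for large $C''$, and Lemma 3.1 adds $\varepsilon/2$. □

## 5 RESULTS FROM THE LINEAR PROGRAM

Use the parameters and the refined grid of Section 3.5, and let $K=\lceil W/\varepsilon\rceil$. Let $\mathcal N$ be the union of those families $\mathcal N_b$ whose $W$ grid points all lie in $[1,\rho^K)$. Write $P_j$ for the mass of cell $j$ under $P$.

The variables are a number $\beta$ and a table $x_i(\boldsymbol c)$, indexed by the profiles $\boldsymbol c\in\{0,\dots,K-1\}^N$. We set $x_i(-1,\boldsymbol c_{-i})=0$.

$$\begin{aligned}
\max\ \ &\beta\\
\text{s.t.}\ \ &\sum_{\boldsymbol c}\Big(\prod_{l=1}^NP_{c_l}\Big)\sum_{i=1}^n\sum_{j=0}^{c_i}\rho^j\big(x_i(j,\boldsymbol c_{-i})-x_i(j-1,\boldsymbol c_{-i})\big)\ge\beta\cdot\mathrm{OPT}(P)&&\forall P\in\mathcal N,\\
&x_i(\boldsymbol c)\ge x_i(c_i-1,\boldsymbol c_{-i})&&\forall i,\boldsymbol c,\\
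&\textstyle\sum_ix_i(\boldsymbol c)\le1&&\forall\boldsymbol c.
\end{aligned}\tag{5.1}$$

The program has size $e^{O(tL)}$. Its coefficients are explicit by (2.4), and can be computed to any accuracy $e^{-O(tL)}$ in time $e^{O(tL)}$. From now on $\beta$ denotes its optimal value.

**Upper Bound.** Restricting a $\rho$-rounded mechanism to $[1,\rho^K)$ gives a feasible table. Setting the allocation to zero for bids below $1$ only increases the payments (2.1). So by linear programming duality, there is a distribution $\nu$ on $\mathcal N$ such that

$$\alpha(A)\le\mathbb E_{P\sim\nu}\,r(A,P)\le\beta\qquad\text{for all }\rho\text{-rounded }A. \tag{5.2}$$

Suppose now that the original $\rho$ is the one from Lemma 4.1. Draw $P\sim\nu$, and then draw the associated $P'$. By that lemma and (5.2), *every* mechanism satisfies $\mathbb E\,r(A,P')\le\beta+\varepsilon$.

**A Matching Mechanism.** We extend the optimal table to all scales by a random shift, in the manner of [11]. Group the cells into blocks of $K$ consecutive cells, with a uniformly random offset. Define $\hat A$ as follows.

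- If the inputs other than $v_i$ do not all lie in one block, bidder $i$ receives nothing.
- If they do, bidder $i$ receives nothing when $v_i$ is below that block and receives the item when $v_i$ is above it. When $v_i$ is inside the block, the rescaled table decides.

Each allocation is monotone in the bidder's own value. If all inputs share a block, feasibility follows from (5.1). Otherwise, a bidder with positive allocation is in a strictly higher block than every other input, so there is at most one such bidder. Thus $\hat A$ is a mechanism, rounded to the refined grid.

For any $b$, the support of $P\in\mathcal N_b$ lies in one block, together with its $W$ grid points, with probability at least $1-W/K\ge1-\varepsilon$. On that event the revenue is at least $\beta\cdot\mathrm{OPT}(P)$. Lemma 3.5 now gives $\alpha(\hat A)\ge\beta-2\varepsilon$.

**Evaluating a Given Mechanism.** If $A$ is rounded and periodic, the infimum in Lemma 3.5 can be restricted to the $e^{O(L)}$ grid points $b\in[1,2)$. Each $r(A,P)$ is a sum over $W^N$ profiles. Enumeration therefore determines $\alpha(A)$ within $\varepsilon$ in time $e^{O(tL)}$.

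Since $tL=O(NL^{5/3}\varepsilon^{-1/3})$, dividing $\varepsilon$ by a constant gives our main theorem.

**Theorem 5.1.** *Let $N=n+k\ge2$ and $\varepsilon\in(0,1/2)$.*

*(a) In time $\exp(\mathrm{poly}(N/\varepsilon))$ one can compute a number $\beta$, a mechanism $\hat A$ with $\alpha(\hat A)\ge\beta-\varepsilon$, and a prior over regular distributions under which every mechanism has expected ratio at most $\beta+\varepsilon$. In particular, $|\alpha^\star_{n,k}-\beta|\le\varepsilon$.*

*(b) Given $\rho\in(1,2]$, let $L=\ln\frac{2N}{\varepsilon(\rho-1)}$. In time $\exp(O(NL^{5/3}\varepsilon^{-1/3}))$ one can compute a mechanism $\hat A$ with $\alpha(\hat A)\ge\alpha(A)-\varepsilon$ for every $\rho$-rounded $A$.*

*(c) In the time stated in (b), one can compute $\alpha(A)$ within $\varepsilon$ for any periodic $\rho$-rounded $A$, given an oracle for its payments.*

## 6 LOWER BOUNDS FOR FACTOR REVEALING PROGRAMS

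In this section $n=1$ and $k=2$. A *rule* is a rounded, periodic mechanism that posts a price determined by the two samples. A *spectrahedral shadow* is a linear image of the feasible set of a semidefinite program.

We recall the relaxation (3.12) of [6]. It fixes a finite grid and guesses the monopoly price and $\mathrm{OPT}$. It then minimizes the ratio over nonnegative symmetric 3-tensors of total mass one with positive semidefinite slices. The tensor must satisfy the linearizations of two families of inequalities:

- the regularity inequality for three grid points, multiplied by one cell mass;
- the inequalities expressing the guessed optimum, multiplied by two cell masses.

The value of the relaxation is the minimum over all guesses.

**Theorem 6.1.**

*(a) Assume ETH and let $0<\zeta<1/3$. No algorithm computes $\alpha(A)$ within $\varepsilon$ in time $\exp(O(\varepsilon^{-1/3+\zeta}))$, even for $\rho$-rounded rules with $\rho-1\ge\varepsilon^2$ that are given by tables of size $\mathrm{poly}(1/\varepsilon)$.*

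*(b) For every large even $m$, some $(1+m^{-5})$-rounded rule satisfies $\alpha_{m/2}(A)-\alpha(A)=\Omega(m^{-3})$.*

*(c) There are a rule $A$ and a constant $\delta>0$ such that the relaxation of [6] has value at most $\alpha(A)-\delta$ on every grid that contains the grid points of $A$ in $[1,2]$.*

*(d) Fix at least $16$ positive grid points, and let $\boldsymbol w(F)$ be the vector of masses of the intervals they determine. The closed convex hull of $\{\boldsymbol w(F)^{\otimes3}:F\text{ regular}\}$ is not a spectrahedral shadow.*

### 6.1 A Pricing Rule that Encodes a Graph

Fix $D\ge1$ and $\gamma\in(0,1/12]$. Hidden constants may depend on them, and $m$ is large. Take a graph on $m$ vertices with maximum degree at most $D$, adjacency matrix $B$ and independence number $\iota$. Set

$$\kappa=\frac\gamma{100D},\qquad\Lambda=\frac{32D^2}\gamma,\qquad h=\frac\kappa{m^2},\qquad\rho=1+m^{-5},\qquad\sigma=\rho^{2m+1}.$$

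A *window* is an interval $[c,\sigma c)$ where $c$ is an integer power of $\sigma$. It consists of $2m+1$ cells. For a probability vector $\boldsymbol w$ on these cells and $1\le i\le m$, let

$$d_i=w_{2i}-w_{2i-1},\qquad s_i=w_{2i}+w_{2i-1}-2h(m+i),$$

and define

$$Q(\boldsymbol w)=\boldsymbol d^T(I+B)\boldsymbol d-2h\sum_id_i+\Lambda\|\boldsymbol s\|_2^2+\Lambda\Big(\sum_is_i\Big)^2.$$

Using $\sum_jw_j=1$, write $Q(\boldsymbol w)=\sum_{i,j}C_{ij}w_iw_j$. The entries satisfy $|C_{ij}|\le C_0$ for a constant $C_0$ that depends only on $D$ and $\gamma$.

The rule $A$ is the following.

- If the samples lie in cells $i$ and $j$ of the same window $[c,\sigma c)$, post $c(2+C_{ij}/C_0)/21$, rounded down to the grid.
- Otherwise, post the lower end of the first sample's window.

Let $\varphi(\boldsymbol w)=(2+Q(\boldsymbol w)/C_0)/21\in[1/21,1/7]$. If $F$ is any distribution on $[1,\sigma)$ with cell masses $\boldsymbol w$, then

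$$\mathrm{Rev}(A,F)\le\varphi(\boldsymbol w). \tag{6.1}$$

A *window vector* of $F$ is the vector of conditional cell masses in a window of positive mass.

**Lemma 6.2.** *Let $F$ be regular, and let $\varphi_0$ be the infimum of $\varphi$ over its window vectors. Then $r(A,F)\ge\varphi_0/(\rho\sigma)$.*

*Proof.* Let $U_c$ be the mass of the window that starts at $c$. Then

$$\mathrm{Rev}(A,F)\ge\frac1\rho\sum_cU_c\,cS(c)\,(1-U_c+U_c\varphi_0).$$

If every $U_c\le1/2$, this is at least $\mathbb E[vS(v)]/(2\rho\sigma)$. As in [7], concavity gives $\mathbb E[vS(v)]\ge\int_0^1R\ge\mathrm{OPT}(F)/2$. This suffices because $\varphi_0<1/4$.

Otherwise some $U=U_c$ exceeds $1/2$. Then $S(\sigma c)<1/2$, so convexity of $g$ gives $S(p)\le\sigma c/p$ for $p\ge\sigma c$. Hence $\mathrm{OPT}(F)\le\sigma c$. This window alone contributes at least $cU^2(1-U+U\varphi_0)/\rho$. That is at least $c\varphi_0/\rho$, because $\varphi_0\le1/7\le U^2/(1+U+U^2)$. □

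**Lemma 6.3.** *Every window vector of a regular distribution satisfies $Q(\boldsymbol w)\ge-h^2(\iota+3\gamma m)$. Some regular distribution on $[1,\sigma)$ has $Q(\boldsymbol w)=-h^2\iota$.*

*Proof.* Consider two adjacent cells with masses $\mu,\mu'$, and suppose the survival function takes values $S\ge S'\ge S''>0$ at their three endpoints. Convexity of $g$ at these three points is equivalent to

$$\mu'\ge\rho\,\mu\,S''/S. \tag{6.2}$$

This implies $\mu-\mu'\le(\mu+\mu')^2/S$.

Split $\boldsymbol d=\boldsymbol d^+-\boldsymbol d^-$ into positive and negative parts. If $w_{2m+1}\ge1/2$, the last inequality gives

$$d_i^-\le2(w_{2i-1}+w_{2i})^2\le64\kappa h+4s_i^2,$$

so $\|\boldsymbol d^-\|_2^2\le8192\kappa^2h^2m+32\|\boldsymbol s\|_2^2$. If $w_{2m+1}<1/2$, then $\sum_is_i\ge1/2-4\kappa\ge1/4$, so $\|\boldsymbol d^-\|_2^2\le1\le16(\sum_is_i)^2$. In both cases,

$$\frac{D^2}\gamma\|\boldsymbol d^-\|_2^2\le\gamma h^2m+\Lambda\|\boldsymbol s\|_2^2+\Lambda\Big(\sum_is_i\Big)^2. \tag{6.3}$$

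The matrix $B$ has nonnegative entries and operator norm at most $D$. Hence $2(\boldsymbol d^-)^TB\boldsymbol d^+\le\gamma\|\boldsymbol d^+\|_2^2+\frac{D^2}\gamma\|\boldsymbol d^-\|_2^2$, and

$$\boldsymbol d^T(I+B)\boldsymbol d\ge(1-\gamma)(\boldsymbol d^+)^T(I+B)\boldsymbol d^+-\frac{D^2}\gamma\|\boldsymbol d^-\|_2^2.$$

The Motzkin–Straus theorem [15] states that $\boldsymbol y^T(I+B)\boldsymbol y\ge(\sum_iy_i)^2/\iota$ for all $\boldsymbol y\ge0$. With $Y=\sum_id_i^+$ and (6.3), we conclude that

$$Q(\boldsymbol w)\ge\frac{(1-\gamma)Y^2}\iota-2hY-\gamma h^2m\ge-\frac{h^2\iota}{1-\gamma}-\gamma h^2m\ge-h^2(\iota+3\gamma m).$$

For the second claim, let $\boldsymbol s=0$ and let $\boldsymbol d$ be $h$ times the indicator of a maximum independent set. Then $Q=-h^2\iota$ and $\rho-1\le hm\le w_1\le\dots\le w_{2m}$. For adjacent cells among the first $2m$ we have $S/S''\ge1+\mu\ge\rho$, so (6.2) holds. Interpolating $g$ linearly, with an atom at $\rho^{2m}$, gives a regular distribution with these masses. □

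Let $u=h^2/(21C_0)=\Theta(m^{-4})$. Since $\rho\sigma=1+O(m^{-4})$, inequality (6.1) and the two lemmas give

$$\frac2{21}-u\big(\iota+3\gamma m+O(1)\big)\ \le\ \alpha(A)\ \le\ \frac2{21}-u\,\iota. \tag{6.4}$$

### 6.2 Proof of Theorem 6.1

**Part (a).** We use a standard consequence of sparsification [13], the quasi-linear PCP theorem [8] and bounded-degree reductions [18]. Under ETH, there are $D$ and $\gamma_0>0$ such that, for every $\zeta'>0$, the independence number of $m$-vertex graphs of degree at most $D$ cannot be estimated within $\gamma_0m$ in time $\exp(O(m^{1-\zeta'}))$.

Take a rational $\gamma\le\min(\gamma_0/5,1/12)$ and $\varepsilon=\gamma um=\Theta(m^{-3})$. The table of $A$ is computable in polynomial time, and $\rho-1\ge\varepsilon^2$. By (6.4), an estimate of $\alpha(A)$ within $\varepsilon$ determines $\iota$ within $5\gamma m$. The stated running time would be $\exp(O(m^{1-3\zeta}))$, a contradiction.

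**Part (b).** Take the graph with no edges, so $\alpha(A)\le2/21-um$. Let $P$ be a polygon of order $m/2$. In any window, at most $m/2+1$ of the pairs of cells $(2i-1,2i)$ contain a kink or the top value. For these pairs use $d_i^2-2hd_i\ge-h^2$.

Every other pair either has no mass or satisfies (6.2) with equality, so $d_i\le(\rho-1)w_{2i-1}$. Thus $Q\ge-h^2(m/2+1)-2h(\rho-1)$ for every window vector. Lemma 6.2 gives $r(A,P)\ge2/21-u(m/2+O(1))$. The difference from $\alpha(A)$ is $\Omega(um)=\Omega(m^{-3})$.

**Part (c).** Take $\gamma=1/12$ and a disjoint union of 4-cycles, so $\iota=m/2$. By (6.4), $\alpha(A)\ge2/21-u(3m/4+O(1))$.

Let $\boldsymbol\chi\in\{\pm1\}^m$ alternate along each cycle. For $|\vartheta|\le1$, let $F_\vartheta$ be the distribution on $[1,\sigma)$ with $\boldsymbol s=0$ and $d_i=h(\frac12+\vartheta\chi_i)$. It is uniform within each of the first $2m$ cells and has its remaining mass at $b=\rho^{2m}$. It depends affinely on $\vartheta$. We show that the tensor

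$$T=\tfrac12\big(F_1^{\otimes3}+F_{-1}^{\otimes3}\big)$$

is feasible on every grid in the statement.

As a mixture of product measures, $T$ is nonnegative and symmetric, with positive semidefinite slices. The densities of $F_{\pm1}$ exceed one on $[1,b)$, so both have monopoly price $1$ and optimal revenue $1$. The optimality constraints therefore hold for this guess.

For $x<y<z$, write $S_x=S(x)$ and so on. The regularity inequality is

$$(z-y)S_yS_z+(y-x)S_xS_y-(z-x)S_xS_z\ge0.$$

It is trivial if $z>b$. Otherwise, write its left side as

$$(z-x)(S_x-S_y)(S_y-S_z)+S_y\,\ell(S),\qquad\ell(S)=(z-x)S_y-(z-y)S_x-(y-x)S_z.$$

The first term is nonnegative for every distribution. The functional $\ell$ is linear, and it is nonnegative when $S$ is concave on $[0,b]$.

Let $S^\vartheta$ be the survival function of $F_\vartheta$. Multiply the inequality by the mass of any cell $E$, and sum over $F_{\pm1}$. With $a_\pm=F_{\pm1}(E)\,S^{\pm1}(y)$, the second terms add up to

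$$(a_++a_-)\,\ell(S^\vartheta),\qquad\vartheta=\frac{a_+-a_-}{a_++a_-},$$

or to zero if both weights vanish. As measures, $F_{\pm1}$ are within a factor $1\pm\frac1{2m}$ of $F_0$, so $|\vartheta|\le1/4$ for large $m$. For such $\vartheta$, each of the masses $w_2,\dots,w_{2m}$ exceeds the previous one by at least $h/4$, hence by a factor of at least $1+\frac1{12m}\ge\rho$. The density of $F_\vartheta$ is then nondecreasing on $[0,b)$, so $\ell(S^\vartheta)\ge0$. This proves that $T$ is feasible.

We have $\boldsymbol 1^T(I+B)\boldsymbol 1=3m$ and $\boldsymbol\chi^T(I+B)\boldsymbol\chi=-m$. So the average of $Q$ over $F_{\pm1}$ is $h^2m(\frac34-1-1)=-\frac54h^2m$. By (6.1), the relaxation has value at most $2/21-\frac54um$. Fix a large $m$ and take $\delta=um/4$.

**Part (d).** Let $0=x_0<x_1<\dots<x_J$ be the grid, with $J\ge16$, and suppose the hull is a spectrahedral shadow. Shadows are closed under affine images, affine sections and passage to the dual cone [17].

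Let $Z$ be the closure of the set of vectors $(S(x_1),\dots,S(x_J))$ of regular distributions. The set of first and second moments of probability measures on $Z$ is a linear image of the hull. Intersect it with the affine equations

$$\mathbb E\Big[\Big(S(x_j)-\frac1{1+x_j^2}\Big)^2\Big]=0\qquad\text{for all }j\notin\{2,5,8,11,14\}.$$

This fixes all but five coordinates almost surely.

A vector with these fixed coordinates lies in $Z$ exactly when it is positive and its reciprocals are convex on every three consecutive points of $x_0,\dots,x_J$. Necessity follows by taking limits, and sufficiency by linear interpolation. Each of these convexity inequalities involves at most one free coordinate, and all of them are strict for $1+x^2$. The free coordinates therefore range over a five-dimensional box with nonempty interior.

After an affine change of coordinates, $\mathrm{conv}\{\boldsymbol y\boldsymbol y^T:\boldsymbol y\in[0,1]^5\}$ is a shadow. Its dual cone is the cone of copositive $5\times5$ matrices. Bodirsky, Kummer and Thom [4] proved that this cone is not a spectrahedral shadow, a contradiction. □

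## 7 CONCLUSIONS AND FUTURE WORK

Polygons with few corners are nearly worst case for every truthful mechanism. This turns the design of an optimal mechanism, for any number of samples and bidders, into a finite linear program with an explicit error bound. For evaluating rounded rules the resulting exponent is optimal under ETH, and semidefinite relaxations of the product measure cannot be exact.

Several questions remain open.

- We have not solved (5.1) numerically, and we claim no new numerical bound on $\alpha^\star_{1,2}$. Our constants are not optimized, and a practical implementation would probably generate polygons as they are needed.
- Theorem 6.1(a) concerns the evaluation of a given rule, so $\alpha^\star_{n,k}$ itself might be easier to compute. If Lemma 4.1 holds with $\rho-1=\mathrm{poly}(\varepsilon/N)$, then for fixed $N$ it can be computed in time $\exp(\tilde O(\varepsilon^{-1/3}))$.
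- Our gap example is a specially constructed rule. We do not know whether the relaxation of [6] is asymptotically tight for ERM in particular.
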